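\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CH}{\mathcal C_H}
\newcommand{\CI}{\mathcal C_\infty}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Optimal Regret for Online Storage Control\\
via Stock Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Asgari and Neely determined the minimax regret of online storage
control against simplex disturbance-action policies of any memory
length. We give a shorter, self-contained proof in which both bounds
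are argued with fractions of the stock instead of amounts. For the
upper bound, the controller withdraws the same fraction of its stock
as its current policy would. It is then feasible without correction,
and its tracking error satisfies an exact linear recursion. For the
lower bound, the stock is measured as a fraction of the largest
attainable stock. This fraction cannot rise between arrivals, which
reduces the problem to a simple random walk. With retention
coefficient $\alpha$, retention time $\tau=(1-\alpha)^{-1}$, and fixed
cost constants, we obtain the rate
$\Theta(\alpha\sqrt T\min\{T,\tau\}^{3/2})$ for all $\alpha\in(0,1)$
and $T\ge3$. This contains the original theorem, which assumes
$\alpha\ge1/2$ and $T\ge4$, with the same upper constant and a larger
lower constant. The computational guarantees are also preserved.
\end{abstract}

\section{Introduction}

A store can be emptied in one round, but it refills only as resource
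arrives. A controller that changes its mind may therefore pay for its
earlier choice until the old stock has decayed. The minimax regret
measures this effect when arrivals and costs are adversarial.

The benchmark is the best fixed simplex disturbance-action control
(SDAC) policy~\cite{sdac}. Let $\tau=(1-\alpha)^{-1}$ and
$M=\min\{T,\tau\}$, and let $L_x,L_u$ be the Lipschitz constants of
the costs. Asgari and Neely~\cite[Theorem~6.7]{cumulative} proved that,
for $\alpha\in[1/2,1)$, $T\ge4$, and every finite or infinite policy
memory, the minimax expected regret $\mathfrak R_T$ satisfies
\begin{equation}
\label{eq:known}
\frac{L_x}{4096\sqrt2}\sqrt T\,M^{3/2}
\le\mathfrak R_T\le
\frac{\sqrt3}{2}(L_x+L_u)\sqrt T\,M^{3/2}.
\end{equation}
We derive \eqref{eq:known} from one trajectory identity
(Lemma~\ref{lem:trajectory}) and one short argument for each
inequality. The only outside facts used are the Cauchy--Schwarz,
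H\"older, and Bernoulli inequalities, and the fact that projecting onto
a closed convex set does not increase the distance to any of its points.

The first simplification concerns the upper bound
(Theorem~\ref{thm:upper}). Our controller copies the withdrawal
fraction of its current policy. Its action error is then a multiple of
its state error, and that single number obeys a linear recursion.
Each cost is linearized once, at the pair actually played. The proof
needs no action clipping, no surrogate costs, and no coefficients or
norms adapted to the memory length. It also does not need an exact
projection. As a result, the linear-time implementation is justified
without proving that isotonic regression has been solved
(Lemma~\ref{lem:pool}).

The second simplification concerns the lower bound
(Theorem~\ref{thm:block}). We charge for the ratio of the stock to that
of the policy that never withdraws. In this variable there is no decay,
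and the two comparators are the constants $0$ and $1$. The cost of a
block is bounded by a sign comparison, and every block has the same
stake. This removes the geometric sums and block-dependent amplitudes
of~\cite{cumulative}, and a fourth-moment estimate takes the place of
the sharp Khintchine inequality. The same argument covers every
$\alpha\in(0,1)$ and $T\ge3$ (Theorem~\ref{thm:minimax}).

\subsection{Related work}

The closest work is~\cite{cumulative}, which contains the only earlier
proof of \eqref{eq:known} known to us. Two of its ideas remain essential
here. One is gradient descent on cumulative allocations with geometric
weights. The other is a block that fills the store, charges for holding
stock, and then offers a random reward, with the two extreme policies
as comparators. The model, the SDAC class, and the truncation argument
in Corollary~\ref{cor:infinite} come from the same authors' earlier
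paper~\cite{sdac}. No result of either paper is assumed.

The gradient descent estimate and the linearization of convex costs are
due to Zinkevich~\cite{zinkevich}. Bounding the effect of past decisions
by the movement of the iterates is standard in learning with memory and
in online control~\cite{anava,agarwal}. Kumar, Dean, and
Kleinberg~\cite{kumar} use both weighted norms and blockwise random
signs for general losses with memory.

Our action rule is a time-varying form of the fixed-fraction policies
used in energy harvesting~\cite{shaviv}. It is analogous to the use of
occupancy measures in online Markov decision processes, where the
learner updates a measure and plays its conditional action
probabilities~\cite{dick}. That gradient descent needs only a
distance-nonincreasing map in place of a projection is known from
projection-free learning; see Garber and Kretzu~\cite{garber}.
Pooling adjacent violators is classical~\cite{best}, and Yang and
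Barber~\cite{yang} study contraction properties of isotonic regression
through the averaging of neighbors. The fourth-moment estimate for a
random walk is also classical.

\section{Model and feedback}
\label{sec:model}

The setting is that of~\cite{cumulative}. The horizon $T\ge2$, the
coefficient $\alpha\in(0,1)$, and the constants $L_x,L_u>0$ are known.
The stock $x_t$, withdrawal $u_t$, and arrival $w_t\in[0,1]$ satisfy
\begin{equation}
\label{eq:dynamics}
x_1=0,\qquad x_{t+1}=\alpha x_t-u_t+w_t.
\end{equation}
A trajectory is \emph{feasible} if $0\le u_t\le\alpha x_t$ in every
round. A \emph{causal} controller selects $u_t$ from the arrivals and
costs of earlier rounds, possibly at random. It then learns $w_t$ and
the function $c_t$, and pays $c_t(x_t,u_t)$. Its total cost is
$J_T^{\mathrm{on}}$. By convention $w_s=0$ for $s\le0$.

Put
\[
\tau=\frac1{1-\alpha},\quad
M=\min\{T,\tau\},\quad
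\tau_T=\sum_{j=0}^{T-2}\alpha^j,\quad
C=L_x+L_u,\quad
K=L_x+\alpha L_u,
\]
so that $1\le\tau_T\le M$ and $K\le C$. Summing a geometric series
shows that, for any real sequence,
\begin{equation}
\label{eq:geometric}
e_1=0,\quad |e_{t+1}|\le\alpha|e_t|+\delta\ \ (t<T)
\qquad\Longrightarrow\qquad
|e_t|\le\tau_T\delta\ \ (t\le T).
\end{equation}
In particular, feasible trajectories stay in
$\mathcal D=\{(x,u):0\le x\le\tau,\ 0\le u\le\alpha x\}$.

An admissible cost is a convex function $c_t:[0,\infty)^2\to\R$ that,
on $\mathcal D$, obeys
\begin{equation}
\label{eq:lipschitz}
|c_t(x,u)-c_t(x',u')|\le L_x|x-x'|+L_u|u-u'|.
\end{equation}
Once $c_t$ is revealed, a query at any point of $\mathcal D$ returns a
subgradient $(\zeta_t^x,\zeta_t^u)$ with $|\zeta_t^x|\le L_x$ and
$|\zeta_t^u|\le L_u$.

\section{Policy classes}
\label{sec:policies}

An SDAC policy has parameters $m_1,m_2,\ldots\ge0$ with sum at most one
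and withdraws $\sum_j\alpha^jm_jw_{t-j}$ in round $t$. It has memory
$H\ge1$ if $m_j=0$ for $j>H$. Indices $j\ge T$ play no role within the
horizon. We describe the policy by its unallocated fractions
$z_j=1-\sum_{i\le j}m_i$, the complements of the cumulative coordinates
of~\cite{cumulative}. With $z_0=1$, its action is
\begin{equation}
\label{eq:action}
u_t(z)=\sum_{j=1}^{T-1}\alpha^j(z_{j-1}-z_j)w_{t-j},
\end{equation}
and its stock $x_t(z)$ follows \eqref{eq:dynamics}. The classes of
infinite and finite memory become
\begin{align*}
\CI&=\{z\in\R^{T-1}:1\ge z_1\ge\cdots\ge z_{T-1}\ge0\},\\
\CH&=\{z\in\CI:z_j=z_{j-1}\text{ whenever }H<j\le T-1\}.
\end{align*}
From now on $\mathcal C$ is any one of these compact convex sets.
It contains the all-one vector $\mathbf1$, which never withdraws, and
the zero vector $\mathbf0$, which withdraws everything available.
Regret is defined by
\[
J_T(z)=\sum_{t=1}^Tc_t(x_t(z),u_t(z)),
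\qquad
\Reg_T(\mathcal C)=J_T^{\mathrm{on}}-\inf_{z\in\mathcal C}J_T(z).
\]

For every memory length we use the same inner product on $\R^{T-1}$
and the same vectors of past arrivals:
\[
\ip{v}{z}=\sum_{j=1}^{T-1}\alpha^jv_jz_j,
\qquad
\phi_t=(w_{t-j})_{j=1}^{T-1}.
\]
Write $\norm{\cdot}$ for the associated norm and
$W=\norm{\mathbf1}^2=\alpha\tau_T$. A vector with entries in $[-r,r]$
has norm at most $r\sqrt W$.

\begin{lemma}[Trajectory identity]
\label{lem:trajectory}
Every $z\in\CI$ is feasible, and for $1\le t\le T$,
\begin{equation}
\label{eq:trajectory}
x_t(z)=w_{t-1}+\ip{\phi_{t-1}}{z},
\qquad
u_t(z)=\alpha x_t(z)-\ip{\phi_t}{z}.
\end{equation}
\end{lemma}

\begin{proof}
Both sides of the first identity vanish at $t=1$. If it holds at $t$,
then a shift of index and $w_{t-T}=0$ give
$\alpha x_t(z)=\sum_{j=1}^{T-1}\alpha^jz_{j-1}w_{t-j}$.
Comparison with \eqref{eq:action} gives the second identity, and
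\eqref{eq:dynamics} then gives the first at $t+1$. Feasibility holds
because \eqref{eq:action} and $\ip{\phi_t}{z}$ are sums of nonnegative
terms.
\end{proof}

\section{Control by withdrawal fractions}
\label{sec:algorithm}

\subsection{Controller}

Let $P:\R^{T-1}\to\mathcal C$ be any map such that
\begin{equation}
\label{eq:P}
\norm{P(v)-z}\le\norm{v-z}
\qquad\text{for all }v\in\R^{T-1},\ z\in\mathcal C.
\end{equation}
The nearest-point projection is one such map.

Take $\eta>0$ and $z^1=\frac12\mathbf1$. In round $t$, compute from the
past arrivals the fraction of its own stock that the policy $z^t$ would
withdraw, and withdraw that fraction of the actual stock:
\begin{equation}
\label{eq:fraction}
k_t=\frac{u_t(z^t)}{x_t(z^t)},
\qquad
u_t=k_tx_t,
\end{equation}
with $0/0=0$. Lemma~\ref{lem:trajectory} gives $k_t\in[0,\alpha]$, so the
controller is feasible as well as causal. When $c_t$ is revealed, query
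a subgradient at the played pair $(x_t,u_t)$ and set
\begin{equation}
\label{eq:update}
g_t=\zeta_t^x\phi_{t-1}+\zeta_t^u(\alpha\phi_{t-1}-\phi_t),
\qquad
z^{t+1}=P(z^t-\eta g_t).
\end{equation}

\subsection{Implementation by pooling}

This subsection concerns running time only, and the minimax theorem
does not depend on it. Means are taken with the weights $\alpha^j$.

\begin{lemma}[Pooling]
\label{lem:pool}
Let $\mathcal C=\CH$ with $H\le T-1$, and define $P(v)$ as follows.
Form the index groups $\{1\},\ldots,\{H-1\},\{H,\ldots,T-1\}$, and
replace $v$ on the last group by its mean. While some group has a
smaller value than the next, unite the two and replace $v$ on the union
by its mean. Finally, truncate every entry to $[0,1]$. Then $P$
satisfies \eqref{eq:P}, and the controller needs $O(H)$ memory and
arithmetic per round besides its one subgradient query.
\end{lemma}

\begin{proof}
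The output lies in $\CH$, so it suffices to see that each step is the
nearest-point projection onto some closed convex set containing $\CH$.
For the first step, this set is the subspace of vectors constant on the
last group. For the final step, it is $[0,1]^{T-1}$. For the union of a
group $A$ with its successor $B$, it is the half-space of vectors whose
mean on $A$ is at least their mean on $B$. Indeed, that half-space has
normal $\mathbf1_A/\norm{\mathbf1_A}^2-\mathbf1_B/\norm{\mathbf1_B}^2$,
and moving along this normal to the boundary equalizes the two values
while preserving the mean on $A\cup B$.

One left-to-right pass with a stack carries out the fewer than $H$
unions. The iterate is determined by its first $H$ entries. The entries
$j\ge H$ of $\phi_t$ enter \eqref{eq:trajectory} and the last-group mean
only through $R_t=\sum_{j\ge H}\alpha^jw_{t-j}$, which is maintained by
$R_{t+1}=\alpha R_t+\alpha^Hw_{t+1-H}$.
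\end{proof}

\section{Regret guarantees}
\label{sec:upper}

\begin{theorem}[Upper bound for every memory length]
\label{thm:upper}
On every admissible sequence, the controller
\eqref{eq:fraction}--\eqref{eq:update} satisfies
\begin{equation}
\label{eq:upper-eta}
\Reg_T(\mathcal C)\le\frac{W}{8\eta}+\frac{\eta TW}{2}(C^2+2CK\tau_T).
\end{equation}
For $\eta=\frac12\bigl(T(C^2+2CK\tau_T)\bigr)^{-1/2}$, this gives
\begin{equation}
\label{eq:upper}
\Reg_T(\mathcal C)
\le U_T:=\frac{\alpha\tau_T}{2}\sqrt{T(C^2+2CK\tau_T)}
\le\frac{\sqrt3}{2}\,\alpha C\,\tau_T^{3/2}\sqrt T.
\end{equation}
\end{theorem}

\begin{proof}
Fix $z\in\mathcal C$ and let $e_t=x_t-x_t(z^t)$. The controller and the
policy $z^t$ withdraw the same fraction, so
\begin{equation}
\label{eq:proportional}
u_t-u_t(z^t)=k_te_t.
\end{equation}
By the subgradient inequality, \eqref{eq:trajectory}, and
\eqref{eq:proportional},
\begin{align}
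c_t(x_t,u_t)-c_t(x_t(z),u_t(z))
&\le\zeta_t^x\bigl(x_t-x_t(z)\bigr)+\zeta_t^u\bigl(u_t-u_t(z)\bigr)
\nonumber\\
&=\ip{g_t}{z^t-z}+(\zeta_t^x+k_t\zeta_t^u)e_t
\nonumber\\
&\le\ip{g_t}{z^t-z}+K|e_t|.
\label{eq:round}
\end{align}

The entries of $g_t$ lie in $[-C,C]$, so $\norm{g_t}\le C\sqrt W$.
Squaring \eqref{eq:P} at $v=z^t-\eta g_t$ gives
\begin{equation}
\label{eq:descent}
\ip{g_t}{z^t-z}
\le\frac{\norm{z^t-z}^2-\norm{z^{t+1}-z}^2}{2\eta}+\frac{\eta C^2W}{2}.
\end{equation}

Next, \eqref{eq:dynamics} and \eqref{eq:proportional} give
$x_{t+1}-x_{t+1}(z^t)=(\alpha-k_t)e_t$. Hence, by \eqref{eq:trajectory},
\[
e_1=0,\qquad
e_{t+1}=(\alpha-k_t)e_t+\ip{\phi_t}{z^t-z^{t+1}}\quad(t<T).
\]
Here $0\le\alpha-k_t\le\alpha$ and $\norm{\phi_t}\le\sqrt W$, while
\eqref{eq:P} with $z^t$ in place of $z$ gives
$\norm{z^{t+1}-z^t}\le\eta C\sqrt W$. Thus \eqref{eq:geometric} yields
$|e_t|\le\eta CW\tau_T$.

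Insert this bound and \eqref{eq:descent} into \eqref{eq:round}, and sum
over $t$. The squared distances telescope and $\norm{z^1-z}^2\le W/4$,
which proves \eqref{eq:upper-eta}. Substituting $\eta$ and using
$C^2+2CK\tau_T\le3C^2\tau_T$ proves \eqref{eq:upper}.
\end{proof}

These are the bounds of~\cite[Theorem~5.1]{cumulative}, now obtained
from a subgradient at the played pair alone. The argument also applies
to the controller of that paper, which uses the exact projection, plays
$u_t=\min\{u_t(z^t),\alpha x_t\}$, and queries at $(x_t(z^t),u_t(z^t))$.
Its action error lies between $0$ and $\alpha e_t$, so
\eqref{eq:proportional} holds for some $k_t\in[0,\alpha]$. Applying
\eqref{eq:lipschitz} before the subgradient inequality then gives the
same bound \eqref{eq:round}.

\subsection{Infinite-memory comparison with a short buffer}

Theorem~\ref{thm:upper} already includes $\CI=\mathcal C_{T-1}$.
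Truncation, as in~\cite{sdac,cumulative}, lowers the computational cost
of competing with this class.

\begin{corollary}[Logarithmic memory]
\label{cor:infinite}
Run the controller on $\CH$, where
$H=\min\{T-1,\lceil\log T/\log(1/\alpha)\rceil\}$, with the step size
used in \eqref{eq:upper} and the map of Lemma~\ref{lem:pool}. Then
\[
\Reg_T(\CI)\le U_T+\alpha(L_u+L_x\tau_T).
\]
For fixed $\alpha$, each round takes one subgradient query and
$O(\log T)$ memory and arithmetic.
\end{corollary}

\begin{proof}
If $H=T-1$, the classes coincide. Otherwise $T\alpha^H\le1$. Given
$z\in\CI$, define $z'\in\CH$ by $z'_j=z_{\min\{j,H\}}$. By
\eqref{eq:action}, the actions of $z$ and $z'$ differ by at most
$\alpha^{H+1}$. By \eqref{eq:dynamics} and \eqref{eq:geometric}, their
stocks differ by at most $\tau_T\alpha^{H+1}$. So \eqref{eq:lipschitz}
gives $J_T(z')-J_T(z)\le\alpha(L_u+L_x\tau_T)$, and
Theorem~\ref{thm:upper} gives $J_T^{\mathrm{on}}-J_T(z')\le U_T$.
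\end{proof}

\section{Lower bound and the minimax rate}
\label{sec:lower}

The minimax expected regret is
\[
\mathfrak R_T(\mathcal C)
=\inf_{\mathcal A}\ \sup_{(w_t,c_t)_{t=1}^T}
\E_{\mathcal A}[\Reg_T(\mathcal C)],
\]
where $\mathcal A$ ranges over causal feasible controllers, randomized
or not, and the admissible sequence is chosen before play begins.

\subsection{Blocks in normalized stock}

\begin{theorem}[Random-walk lower bound]
\label{thm:block}
Let $b$ be an integer with $1\le b\le T/3$, and let
$N=\lfloor T/(3b)\rfloor$. Then
\begin{equation}
\label{eq:block}
\mathfrak R_T(\mathcal C)\ge\frac{L_x}{4}\,\alpha^{3b-2}b^2\sqrt{N/3}.
\end{equation}
Arrivals in $\{0,1\}$ and costs linear in the stock suffice.
\end{theorem}

\begin{proof}
Divide the first $3bN$ rounds into $N$ blocks of length $3b$. Set
$w_t=1$ in the first $b$ rounds of each block and $w_t=0$ in all other
rounds. Let $I_n$ consist of the last $2b-1$ rounds of block $n$, and
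let $\sigma_n$ be the middle round of $I_n$.

Write $\bar x_t=x_t(\mathbf1)=\sum_{s<t}\alpha^{t-1-s}w_s$. For
$t\in I_n$, the $b$ arrivals of block $n$ give
$\bar x_t\ge b\alpha^{3b-2}$. Along any feasible trajectory, the fraction
\[
\rho_t=x_t/\bar x_t
\]
is nonincreasing on $I_n$, because there $x_{t+1}\le\alpha x_t$ and
$\bar x_{t+1}=\alpha\bar x_t$. On $I_n$ it equals $1$ for the policy
$\mathbf1$, and it equals $0$ for the policy $\mathbf0$, since
$x_t(\mathbf0)=w_{t-1}=0$.

Fix a controller. Let $\xi_1,\ldots,\xi_N$ be uniform signs, independent
of each other and of the controller's randomness. Put
$\kappa=L_xb\alpha^{3b-2}/2$ and, for $t\in I_n$, set
\[
c_t(x,u)=\kappa\,\theta_t\,\frac{x}{\bar x_t},
\qquad
\theta_t=
\begin{cases}
1,&t<\sigma_n,\\
\xi_n,&t=\sigma_n,\\
\xi_n-1,&t>\sigma_n.
\end{cases}
\]
All other costs are zero. Since $|\theta_t|\le2$, every slope lies in
$[-L_x,L_x]$, so the costs are admissible.

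The coefficient $\theta_t$ is positive before $\sigma_n$ and nonpositive
after it. Hence $\theta_t\rho_t\ge\theta_t\rho_{\sigma_n}$ throughout
$I_n$. As $\sum_{t\in I_n}\theta_t=b\xi_n$, every feasible trajectory
satisfies
\begin{equation}
\label{eq:window}
\sum_{t\in I_n}c_t(x_t,u_t)\ge\kappa b\,\xi_n\rho_{\sigma_n},
\end{equation}
with equality if $\rho_t$ is constant on $I_n$. Therefore
$J_T(\mathbf0)=0$ and $J_T(\mathbf1)=\kappa bS$, where
$S=\xi_1+\cdots+\xi_N$. Nothing revealed before round $\sigma_n$
involves $\xi_n$, so the controller's $\rho_{\sigma_n}$ is independent
of $\xi_n$. Thus \eqref{eq:window} gives $\E J_T^{\mathrm{on}}\ge0$,
and by the symmetry of $S$,
\[
\E[\Reg_T(\mathcal C)]\ge-\kappa b\,\E\min\{0,S\}
=\frac{\kappa b}{2}\,\E|S|.
\]
Finally, $\E S^2=N$ and $\E S^4=3N^2-2N\le3N^2$. H\"older's inequality
$(\E S^2)^3\le(\E|S|)^2\,\E S^4$ then gives $\E|S|\ge\sqrt{N/3}$.
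The expected regret, averaged over the signs, is therefore at least the
right side of \eqref{eq:block}. The same must hold for some fixed choice
of signs.
\end{proof}

\subsection{Matching the two bounds}

\begin{theorem}[Minimax rate]
\label{thm:minimax}
Let $\alpha\in(0,1)$ and $T\ge3$. For $\mathcal C=\CI$ and for
$\mathcal C=\CH$ with any $H\ge1$,
\begin{equation}
\label{eq:minimax}
\frac{\alpha L_x}{500}\sqrt T\,M^{3/2}
\le\mathfrak R_T(\mathcal C)\le
\frac{\sqrt3}{2}\,\alpha(L_x+L_u)\sqrt T\,M^{3/2}.
\end{equation}
In particular, for $\alpha\in[1/2,1)$ the bounds \eqref{eq:known} hold,
and for fixed $L_x,L_u>0$,
\[
\mathfrak R_T(\mathcal C)
=\Theta\bigl(\sqrt T\min\{T,\tau\}^{3/2}\bigr)
=\Theta\bigl(\min\{T^2,\tau^{3/2}\sqrt T\}\bigr).
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:upper} and $\tau_T\le M$.

For the lower bound, take $b=\lceil M/6\rceil$, so that $6(b-1)<M$.
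Then $3b\le T$: this is the hypothesis if $b=1$, and otherwise
$3b\le6(b-1)<T$. It follows that $N\ge T/(6b)$. Bernoulli's inequality
gives $\alpha^{3b-3}\ge1-3(b-1)/\tau\ge1/2$. Hence \eqref{eq:block}
yields
\[
\mathfrak R_T(\mathcal C)
\ge\frac{\alpha L_x}{8}\,b^2\sqrt{\frac{T}{18b}}
\ge\frac{\alpha L_x}{288\sqrt3}\sqrt T\,M^{3/2},
\]
and $288\sqrt3<500$. When $\alpha\ge1/2$, we have
$\alpha/500\ge1/1000>1/(4096\sqrt2)$, so \eqref{eq:minimax} implies
\eqref{eq:known}.
\end{proof}

\section{Conclusion}

Each half of the minimax theorem of Asgari and Neely becomes short once
it is written in terms of a fraction. Matching the policy's withdrawal
fraction gives feasibility and a linear tracking recursion. Dividing
the stock by its largest attainable value turns the lower bound into a
sign comparison followed by a random-walk estimate. The resulting
theorem holds for every retention coefficient in $(0,1)$, and the
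logarithmic-memory implementation is retained. As in~\cite{cumulative},
the two bounds match for fixed cost constants; we make no claim about
the sharp dependence on the ratio $L_u/L_x$.

\end{document}
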